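\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\nn}[1]{[\![#1]\!]}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE\bf Order-Optimal Accuracy and Excitation Thresholds for Bearing-Based Localization of Second-Order Multi-vehicle Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a large formation can be localized and controlled from noisy bearings. The vehicles are sampled double integrators with white acceleration noise on a graph of bounded degree, and messages of unrestricted size travel $c\le\infty$ hops per sample. The excitation of the desired formation is assumed steady in time. This covers all periodic formations and, for $c=\infty$, all \textit{Bearing Persistently Exciting} (BPE) formations.

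For bearings linearized about the desired formation, the least mean-square error of each vehicle, over all observers or all controllers, is an explicit sum of resolvents of averaged bearing Laplacians. The formula holds up to factors that depend on the steadiness constants but not on the number $n$ of vehicles. In the centralized steady state, it reduces for position to the power $-3/4$ of one such Laplacian. The same localization accuracy is attained from nonlinear bearings, provided each edge vector is determined with bounded variance and the actual bearings retain the desired excitation. For centralized position estimation, this order is minimax optimal.

Sharp thresholds follow for a formation with one leader that returns, with a fixed period, to a shape-regular triangulation of a square or a cube. In the plane, the optimal linearized error per vehicle stays bounded if and only if the total squared angular excitation is at least of order $n^{2/3}$ and $c$ is at least of order $n^{1/6}$. In space, the thresholds are $n^{1/3}$ and $(\log n)^{1/3}$.
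\end{abstract}

\section{INTRODUCTION}
Teams of vehicles that operate without satellite navigation often carry little more than cameras and accelerometers. Integrated accelerations drift, and bearings give no distance. The vehicles must therefore combine their data, and they must move relative to each other to reveal the scale of the formation. A designer needs to know how much motion and communication a given accuracy requires, and how these requirements grow with the team.

Bearing rigidity theory characterizes the static networks that can be localized from bearings \cite{zhao}. \textit{Bearing Persistently Exciting} (BPE) formations \cite{relaxed} use time-varying bearings to recover the scale and to relax the conditions on the graph. Building on Riccati observers \cite{hamel}, Tang, Fidan, Johansson, M{\aa}rtensson and Hamel \cite{source} estimate positions and velocities in second-order BPE formations with one leader. They give a centralized observer, a decentralized cascade built on a constant pseudo-bearing Laplacian, and an observer-based controller. Prescribed convergence rates for leader-follower formations are obtained in \cite{bouazza}. These stability results do not give the accuracy that is attainable under noise.

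Accuracy is better understood when full relative positions are measured. For static networks, the optimal error is an effective resistance \cite{barooah}. Covariance bounds for robots with odometry appear in \cite{mourikis}. For double integrators on lattices, spatially invariant local feedback from relative measurements gives unbounded error in dimensions up to four. This is known for static controllers \cite{bamieh} and for symmetric controllers with one local state \cite{tegling}; see also \cite{jensen}. These works do not cover bearings, whose blind directions move with time and whose information about scale can be arbitrarily weak.

This paper gives a quantitative theory for formations whose excitation is steady in time (Definition \ref{def:profile}), on graphs of bounded degree and under white noise. Its contributions are as follows.
\begin{enumerate}
\item For linearized bearings, we find the optimal position and velocity errors of every vehicle, at every time and every communication speed, up to constant factors (Theorems \ref{thm:law} and \ref{thm:control}). The lower bounds cover nonlinear observers and controllers with any amount of memory. The upper bounds place no limit on message size.
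\item For nonlinear bearings, we attain the same localization bounds under an additional condition on the edges, on a class of trajectories that retain the excitation. In the centralized case, the position bound has the minimax order (Theorem \ref{thm:exact}).
\item For periodic formations with one leader that triangulate a square or a cube, we evaluate the optimal linearized error (Theorem \ref{thm:mesh}). One moving vehicle makes such a formation BPE. Bounded error takes of order $n^{2/3}$ vehicles moving with fixed amplitude in the plane, and $n^{1/3}$ in space. These numbers suffice when communication is fast enough.
\end{enumerate}

The two-level structure of our observer, and the idea of reducing the bearings to a constant Laplacian, come from \cite{source}. The exponent $3/4$ is classical for a single time-invariant double integrator \cite{friedland}. Our dyadic decomposition and our use of Hardy's inequality follow real interpolation theory \cite{bergh}. The treatment of nonlinear bearings uses instrumental variables \cite{lindgren} and bias compensation \cite{dogancay}. The reduction of control to estimation is the usual one for partially nested information \cite{ho,voulgaris}.

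Section II introduces notation and excitation profiles, and Section III states the problem. Section IV treats localization and velocity estimation. Section V treats control. Section VI derives the thresholds, and Section VII concludes.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $A^+$ for the pseudo-inverse, and $[A]_{ii}$ for the $i$th diagonal $d\times d$ block of $A$, where $d\ge2$. For a unit vector $g$, let $\pi_g=I-gg^\top$. Time is discrete, and $\Delta x(t)=x(t)-x(t-1)$.

The notation $x\lesssim y$ means that $x$ is at most a constant times $y$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Constants may depend on $d$, the maximal degree, the bearing noise law, and the parameters $T,\mu,\rho,r_m,r_M$ introduced below. They depend on nothing else. In particular, they are uniform in $n$, the vehicle, the time and the communication speed.

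\subsection{Random signals}
For a random vector $\xi$, define the norm
\[
\nn{\xi}=\sup_{|x|=1}\big(\E(x^\top\xi)^2\big)^{1/2}.
\]
A process $\eta$ is called \emph{weakly white} if every finitely supported deterministic sequence $(x_t)$ satisfies
\[
\E\Big(\sum_t x_t^\top\eta(t)\Big)^2\lesssim\sum_t|x_t|^2 .
\]

\subsection{Graphs and bearing Laplacians}
Let $\mathcal G$ be a connected undirected graph on $n\ge2$ vertices. Let $H$ be the Kronecker product of its incidence matrix with $I_d$, and let $L=H^\top H$. A configuration $p\in\R^{dn}$ has edge vectors $\bar p_k=(Hp)_k$ and bearings $g_k=\bar p_k/|\bar p_k|$. Its bearing Laplacian is $L_B=H^\top\Pi H$, with $\Pi=\diag(\pi_{g_k})$. For a set $a$ of edges, $H_a$ and $\Pi_a$ denote the restrictions to $a$.

Following \cite{relaxed,source}, a moving formation is BPE with constants $(T,\mu)$ if $\frac1T\sum_{\tau=t+1}^{t+T}L_B(\tau)\ge\mu L$ for all $t\ge0$.

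\subsection{Excitation profiles}
The BPE inequality records only the least excited direction. The next definition keeps track of all directions.

\begin{definition}\label{def:profile}
An \emph{excitation profile} with constants $T\ge1$ and $\mu\in(0,1]$ is a partition of the edges into \emph{cells} $a$, together with constant matrices $0\le\bar L_a\le H_a^\top H_a$, such that
\begin{equation}\label{eq:profile}
\mu\bar L_a\le\frac1T\sum_{\tau=t+1}^{t+T}H_a^\top\Pi_a(\tau)H_a\le\bar L_a,\qquad t\ge0 .
\end{equation}
The averaged bearing Laplacian is $\bar L_B=\sum_a\bar L_a$.
\end{definition}

There are three basic examples.
\begin{itemize}
\item[(P1)] If the bearings are $T$-periodic, take single edges as cells and let $\bar L_a$ be the average over a period. Then $\mu=1$, however weak the excitation is.
\item[(P2)] Suppose that each bearing is persistently exciting or constant. Take single edges as cells, with weight $I$ in the first case and $\pi_{g_k}$ in the second. Then $\bar L_B$ is the pseudo-bearing Laplacian of \cite{source}.
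\item[(P3)] Every BPE formation has a profile with one cell and $\bar L_B=L$.
\end{itemize}
Since the terms in \eqref{eq:profile} are positive semidefinite,
\begin{equation}\label{eq:single}
H_a^\top\Pi_a(t)H_a\le T\bar L_a,\qquad t\ge1 .
\end{equation}

\section{Problem formulation}
Consider $n$ sampled double integrators
\begin{equation}\label{eq:plant}
\left\{\begin{aligned}
v_i(t+1)&=v_i(t)+u_i(t)+w_i(t),\\
p_i(t+1)&=p_i(t)+v_i(t+1),\qquad t\ge0 .
\end{aligned}\right.
\end{equation}
Here $u_i$ is the acceleration known to vehicle $i$, either commanded or measured. The $w_i(t)$ are independent standard Gaussian vectors. The desired motion $(p^*,v^*,u^*)$ solves \eqref{eq:plant} with $w=0$ and is known to all vehicles. The initial state is the desired one.

Let $(p^0,v^0)$ be the dead-reckoned state, obtained by integrating $u$ alone. Then $p=p^0+z$ and $v=v^0+\Delta z$, where $z(t)=0$ for $t\le0$ and
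\begin{equation}\label{eq:z}
\Delta^jz(t)=\sum_{s=1}^ts^{1-j}w(t-s),\qquad j=0,1 .
\end{equation}
At each time $t\ge1$, every edge yields a bearing reading, held by both endpoints. The vehicles in a nonempty set of leaders also read their own positions.

\begin{assumption}\label{ass:comm}
For some $c\in\{1,2,\dots,\infty\}$, a reading held by vehicle $j$ at time $\tau$ is available to vehicle $i$ at time $t$ exactly when $\tau<t$ and $j$ is at most $c(t-\tau)$ hops from $i$.
\end{assumption}

An observer or controller is \emph{admissible} if each vehicle's output is a measurable function of the readings available to it. The case $c=1$ allows one exchange with neighbors per sample. The case $c=\infty$ is centralized.

\begin{assumption}\label{ass:profile}
The desired edge lengths lie in $[r_m,r_M]$, with $r_m>0$. The desired formation has an excitation profile in which any two vertices of a cell are at most $c$ hops apart.
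\end{assumption}

The condition on the cells is automatic in (P1) and (P2), and whenever $c=\infty$.

In the \emph{linearized model}, edge $k$ and leader $i$ read
\begin{equation}\label{eq:lin}
y_k=\pi_{g_k^*}(\bar p_k-\bar p_k^*)+\nu_k,\qquad y_i^\ell=p_i-p_i^*+\nu^\ell_i .
\end{equation}
The signal in $y_k$ is the first-order part of $|\bar p_k^*|(g_k-g_k^*)$. The noises are standard Gaussian, and independent across sensors and times and of $w$. Variances between fixed positive bounds would change only the constants. Nonlinear bearings are treated in Subsection \ref{sub:exact}.

Let $C$ be the orthogonal projector on the leaders' coordinates, and set
\[
\LL=\bar L_B+C,\qquad\text{so that }\|\LL\|\lesssim1 .
\]
Let $\LL_{i,s}$ be the part of this sum contributed by the cells that have a vertex within $cs$ hops of $i$, and by the leaders within $cs$ hops of $i$. For $j=0,1$, define
\begin{equation}\label{eq:Gamma}
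\Gamma_i^j(t)=\sum_{s=1}^ts^{2-2j}\,\tr\big[(I+s^4\LL_{i,s})^{-1}\big]_{ii}.
\end{equation}
The problem is to find the least mean-square errors of 1) admissible observers and 2) admissible tracking controllers. In the linearized model, both have order $\Gamma_i^0$ for position and $\Gamma_i^1$ for velocity.

\section{Optimal bearing-based localization and velocity estimation}

\subsection{A cascaded observer}
Let $X$ be the direct sum of the ranges of the $\bar L_a$ and of one copy of $\R^d$ for each leader. Put $D_a=\bar L_a^{1/2}$. Define $D:\R^{dn}\to X$ by stacking the vectors $D_aq$ and the leaders' components of $q$. Then $D^\top D=\LL$. Let $D_{i,s}$ be $D$ with the blocks not counted in $\LL_{i,s}$ set to zero.

The first level turns time-varying readings into a reading of $Dz$. We allow random coefficients, since nonlinear bearings will need them.

\begin{lem}\label{lem:first}
Suppose that for $t\ge1$ one observes an operator $\hat Q(t)$ on $X$ and the vector
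\[
m(t)=\hat Q(t)Dz(t)+\omega(t).
\]
Put $Q(t)=\E\hat Q(t)$, and assume:
\begin{enumerate}
\item the pairs $(\hat Q(t),\omega(t))$ are independent of each other and of $w$;
\item $\E\omega(t)=0$, $\nn{\omega(t)}\lesssim1$ and $\|Q(t)\|\lesssim1$;
\item $\nn{(\hat Q(t)-Q(t))\xi}\lesssim\nn\xi$ for all $\xi$ independent of $\hat Q(t)$;
\item $\frac1T\sum_{\tau=t+1}^{t+T}x^\top Q(\tau)x\ge\frac\mu2|x|^2$ for all $x\in X$ and $t\ge0$.
\end{enumerate}
Then a signal $Y(t)$, zero for $t\le0$, can be computed from the observations before time $t$ so that $Y-Dz$ is weakly white. Knowledge of $Q$ is not needed. If $\hat Q$ is block diagonal, each block of $Y$ uses only the corresponding blocks of the observations.
\end{lem}

\begin{proof}
\emph{Construction.} Fix a gain $\gamma>0$ and an integer $K$, both chosen below, and let $T_0=2KT$. Frame $b\ge0$ consists of the times $bT_0<t\le(b+1)T_0$. Split it into $2K$ windows of length $T$. For $1\le l\le K$, let $I_l$ be the union of windows $l$ and $K+l$.

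With $\psi(t)=(1,t/T_0-b)^\top$, a vector $\theta=(\theta',\theta'')\in X^2$ represents the affine function $\theta[t]=(\psi(t)^\top\otimes I)\theta$. The same function is represented in the next frame by $U\theta=(\theta'+\theta'',\theta'')$, and $\|U\|\le2$.

Start with $\theta_0=0$, and output $Y(t)=\theta_b[t]$ during frame $b$. At the end of the frame, set $\theta=\theta_b$ and perform, for $l=1,\dots,K$,
\begin{equation}\label{eq:update}
\theta\leftarrow\theta+\frac{\gamma}{2T}\sum_{t\in I_l}\psi(t)\otimes\big(m(t)-\hat Q(t)\theta[t]\big).
\end{equation}
Then put $\theta_{b+1}=U\theta$.

\emph{Contraction.} Let $\hat G_l=\frac1{2T}\sum_{t\in I_l}\psi\psi^\top\otimes\hat Q(t)$ and $G_l=\E\hat G_l$. Freezing $\psi$ at the end of each window changes $G_l$ by $O(1/K)$. With $\sigma=l/(2K)\le\frac12$, condition 4 bounds the frozen quadratic form from below by
\[
\frac\mu4\Big(|\theta'+\sigma\theta''|^2+|\theta'+(\sigma+\tfrac12)\theta''|^2\Big)\ge\frac\mu{52}|\theta|^2 .
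\]
Hence $\theta^\top G_l\theta\ge\kappa|\theta|^2$ with $\kappa=\mu/60$, once $K$ is large.

If $\xi$ is independent of the $\hat Q(t)$ with $t\in I_l$, then $(\hat G_l-G_l)\xi$ has zero mean given $\xi$. Conditions 2 and 3 give
\[
\nn{(I-\gamma\hat G_l)\xi}^2\le\big(1-2\gamma\kappa+O(\gamma^2)\big)\nn\xi^2,
\]
uniformly in $K$. Fix $\gamma$ so that this factor is at most $1-\gamma\kappa$. Then fix $K$ so large that also $(1-\gamma\kappa)^{K/2}\le\frac14$. The operator
\[
F_b=U(I-\gamma\hat G_K)\cdots(I-\gamma\hat G_1)
\]
has independent factors. It follows that $\|\E F_b\|\le\frac12$, and that $\nn{F_b\xi}\le\frac12\nn\xi$ for $\xi$ independent of these factors.

\emph{Error.} Let $\theta_b^\sharp$ represent the affine function that agrees with $Dz$ at times $bT_0-1$ and $bT_0$. On frame $b$ we have $Dz(t)=\theta_b^\sharp[t]+r(t)$. The remainder $r(t)$ is linear in $w(bT_0),\dots,w(bT_0+T_0-1)$, and $\nn{r(t)}\lesssim1$. The same two properties hold for $\theta^\sharp_{b+1}-U\theta^\sharp_b$.

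Step \eqref{eq:update} multiplies $\theta-\theta_b^\sharp$ by $I-\gamma\hat G_l$ and adds $\frac\gamma{2T}\sum_{I_l}\psi\otimes(\hat Qr+\omega)$. This added term has zero mean and bounded norm $\nn\cdot$, and it is independent of the later factors. Thus $\varepsilon_b=\theta_b-\theta_b^\sharp$ satisfies
\[
\varepsilon_{b+1}=F_b\varepsilon_b+\xi_b,\qquad\varepsilon_0=0,
\]
where the pairs $(F_b,\xi_b)$ are independent, $\E\xi_b=0$ and $\nn{\xi_b}\lesssim1$. Consequently $\nn{\varepsilon_b}\lesssim1$, and
\[
\|\E\varepsilon_{b+j}\varepsilon_b^\top\|=\|\E F_{b+j-1}\cdots\E F_b\,\E\varepsilon_b\varepsilon_b^\top\|\lesssim2^{-j}.
\]
So $\varepsilon_b[t]$ is weakly white. The same holds for $r$, which is centered and independent across frames. Their difference is $Y-Dz$.
\end{proof}

The second level works on the time scales $R=1,2,4,\dots$. For a signal $x$ and an integer $b$, let $A_bx$ be the affine function of time that has the same means as $x$ over the integers in $((b-1)R,bR]$ and in $(bR,(b+1)R]$. Fix a $C^2$ function $\chi$, supported in $[5,7]$, with $\sum_b\chi(\cdot-b)=1$. Define the predictor
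\[
\Lambda_Rx(t)=\sum_b\chi(t/R-b)\,A_bx(t)=\sum_\tau h_R(t,\tau)x(\tau).
\]
It reproduces affine functions. Its kernel vanishes unless $4R<t-\tau<8R$, and
\begin{equation}\label{eq:kernel}
|\partial_t^jh_R(t,\tau)|\lesssim R^{-1-j},\qquad j=0,1,2 .
\end{equation}

Fix a vehicle $i$ and a unit vector $e\in\R^{dn}$. Put
\[
\phi_s=(I+s^4\LL_{i,s})^{-1}e,\quad f_s=s^4D_{i,s}\phi_s,\quad\Phi_s=e^\top\phi_s,
\]
with $\phi_{1/2}=e$ and $f_{1/2}=0$. Vehicle $i$ estimates $e^\top z(t)$ by
\begin{equation}\label{eq:second}
\hat z_e(t)=\sum_R(f_R-f_{R/2})^\top\Lambda_RY(t).
\end{equation}
Only terms with $R\le t$ can be nonzero.

\begin{lem}\label{lem:second}
Suppose that $Y$ vanishes for $t\le0$ and that $\eta=Y-Dz$ is weakly white. Then, for $t\ge1$ and $j=0,1,2$,
\[
\E\big(\Delta^j(e^\top z-\hat z_e)(t)\big)^2\lesssim\sum_{s=1}^ts^{2-2j}\Phi_s .
\]
\end{lem}

\begin{proof}
The definitions give
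\begin{equation}\label{eq:ident}
D^\top f_R=e-\phi_R,\qquad|\phi_R|^2+R^{-4}|f_R|^2=\Phi_R .
\end{equation}
Summation by parts in \eqref{eq:second} yields
\begin{align*}
e^\top z-\hat z_e={}&e^\top(z-\Lambda_1z)+\sum_R\phi_R^\top(\Lambda_R-\Lambda_{2R})z\\
&-\sum_R(f_R-f_{R/2})^\top\Lambda_R\eta .
\end{align*}
Each $w(\tau)$ enters $z$ through a ramp that starts at time $\tau$. Since the predictors reproduce affine functions, the first term involves only the last eight values of $w$. It contributes $O(1)$.

For the same reason, the coefficient of $w(\tau)$ in $(\Lambda_R-\Lambda_{2R})z(t)$ vanishes unless $4R<t-\tau<16R$. By \eqref{eq:kernel}, its $j$th difference is $O(R^{1-j})$. Each $\tau$ occurs for a bounded number of scales $R$. Hence the second term contributes $\lesssim\sum_{R\le t}R^{3-2j}|\phi_R|^2$.

Likewise, \eqref{eq:kernel} and weak whiteness bound the contribution of the third term by a constant times $\sum_{R\le t}R^{-1-2j}|f_R|^2$. By \eqref{eq:ident}, the total is
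\[
\lesssim1+\sum_{R\le t}R^{3-2j}\Phi_R .
\]
The claim follows because $\Phi_s$ is nonincreasing and $\Phi_1\gtrsim1$.
\end{proof}

\subsection{The optimal error}

\begin{thm}[Optimal state estimation]\label{thm:law}
Consider the linearized model with $u=u^*$, under Assumptions \ref{ass:comm} and \ref{ass:profile}. For every $i$ and $t\ge1$, every admissible observer satisfies
\[
\E|\hat p_i-p_i|^2\ge\frac{\Gamma_i^0(t)}{4T},\qquad\E|\hat v_i-v_i|^2\ge\frac{\Gamma_i^1(t)}{4T}
\]
at time $t$. One admissible linear observer has errors $\lesssim\Gamma_i^0(t)$ and $\lesssim\Gamma_i^1(t)$, respectively, for all $i$ and $t$.
\end{thm}

\begin{proof}
Here $p-p^*=z$. We prove both bounds for the estimation of $e^\top\Delta^jz(t)$ by vehicle $i$, where $e$ is any unit vector. The theorem follows by summing over the $d$ coordinate vectors of vehicle $i$.

\emph{Lower bound.} The available readings taken at time $t-r$ equal $O_rz(t-r)$ plus standard noise, for a deterministic matrix $O_r$. By \eqref{eq:single},
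\[
O_r^\top O_r\le T\LL_{i,s}\qquad\text{for }r<s .
\]
All variables are jointly Gaussian, so the best estimator is linear. Let $\beta_r$ be its coefficient vector on the readings taken at time $t-r$. By \eqref{eq:z}, its mean-square error is $\sum_{s=1}^t|b_s|^2+\sum_r|\beta_r|^2$, where
\[
b_s=s^{1-j}e-\sum_{r<s}(s-r)O_r^\top\beta_r .
\]
Put $B_s=\frac1s\sum_{r<s}|\beta_r|$. For every $x$,
\begin{align*}
s^{1-j}|e^\top x|&\le|b_s||x|+\sqrt T\,B_s\,(s^4x^\top\LL_{i,s}x)^{1/2}\\
&\le(|b_s|^2+TB_s^2)^{1/2}\big(x^\top(I+s^4\LL_{i,s})x\big)^{1/2}.
\end{align*}
Taking $x=\phi_s$ gives $s^{2-2j}\Phi_s\le|b_s|^2+TB_s^2$. Now sum over $s$ and apply Hardy's inequality, $\sum_sB_s^2\le4\sum_r|\beta_r|^2$.

\emph{Upper bound.} For each cell, stack its readings in $y_a$ and take
\[
m_a=D_a^+H_a^\top\Pi_a^*y_a,\qquad\hat Q_a=D_a^+H_a^\top\Pi_a^*H_aD_a^+ .
\]
By \eqref{eq:single}, $\Pi_a^*H_a$ vanishes on the kernel of $D_a$. Hence $m_a=\hat Q_aD_az+\omega_a$, where the $\omega_a$ are independent and have covariances $\hat Q_a\le TI$. For a leader, take its reading and the identity operator. Condition 4 of Lemma \ref{lem:first} follows from \eqref{eq:profile}, and condition 3 is trivial.

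Lemmas \ref{lem:first} and \ref{lem:second} now give the required bounds for
\[
\hat p_i=p_i^0+\hat z_i,\qquad\hat v_i=v_i^0+\Delta\hat z_i,
\]
where $\hat z_i$ collects \eqref{eq:second} over the coordinate vectors of vehicle $i$. The term of scale $R$ uses readings older than $4R$ and held within $c(R+1)$ hops of $i$. Thus vehicle $i$ can compute $\hat z_i(t)$ already at time $t-1$.
\end{proof}

For $c=\infty$, the optimal observer is the Kalman predictor, a sampled counterpart of the centralized Riccati observer of \cite{source}. Theorem \ref{thm:law} determines the diagonal blocks of its time-varying Riccati solution up to constants. Let $\lambda_1$ be the smallest eigenvalue of $\LL$.

\begin{cor}\label{cor:power}
In Theorem \ref{thm:law}, let $c=\infty$, $\lambda_1>0$ and $t\ge\lambda_1^{-1/4}$. As quadratic forms, the optimal position and velocity error covariances satisfy
\[
M_{pp}(t)\asymp\LL^{-3/4},\qquad M_{vv}(t)\asymp\LL^{-1/4}.
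\]
\end{cor}

\begin{proof}
The preceding proof holds for every unit vector $e$, and $\LL_{i,s}=\LL$. For $\lambda_1\le\lambda\lesssim1$, splitting the sum at $s=\lambda^{-1/4}$ gives
$\sum_{s\le t}s^{2-2j}/(1+s^4\lambda)\asymp\lambda^{-(3-2j)/4}$.
\end{proof}

\subsection{Nonlinear bearing measurements}\label{sub:exact}
Now let $p$ be an unknown deterministic trajectory, and let $u_i(t)=\Delta v_i(t+1)-w_i(t)$ be accelerometer readings. Then \eqref{eq:plant} and $p=p^0+z$ still hold. Leaders read their positions as before.

Edge $k$ reads a random unit vector $\hat g_k$ with known density $F(\hat g_k^\top g_k)$ on the sphere. All readings are independent. We assume that $\sqrt F$ is Lipschitz and that $\E(\hat g_k^\top g_k)^2\ne1/d$. Every nonuniform von Mises--Fisher law qualifies. By symmetry, $\E\hat g_k\hat g_k^\top=\kappa_1g_kg_k^\top+\kappa_2I$ with known constants $\kappa_1\ne0$ and $\kappa_2$. Therefore
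\[
\hat\pi_k=I-(\hat g_k\hat g_k^\top-\kappa_2I)/\kappa_1
\]
is a bounded, unbiased estimate of $\pi_{g_k}$. Put $\hat\Pi=\diag(\hat\pi_k)$.

\begin{assumption}\label{ass:res}
For every cell $a$, every edge $k\in a$ and every $q\in\R^{dn}$, one has $|\bar q_k|^2\le\rho\,q^\top\bar L_aq$.
\end{assumption}

In words, the information matrix $\bar L_a$ determines each edge vector of its cell with bounded variance. In (P3), this holds with $\rho=1$. When $c=\infty$, all cells can be merged into one. The assumption is then much weaker than $\bar L_B\gtrsim L$, as Section VI shows.

Fix a known symmetric instrument $W(t)=\diag(W_k(t))$ such that
\[
W\Pi^*=\Pi^*,\qquad|W_aH_aq|^2\le T\,q^\top\bar L_aq .
\]
The choice $W=\Pi^*$ is always possible. Let $\mathcal P$ be the class of trajectories that start at the desired state, have $0<|\bar p_k|\le2r_M$, and satisfy, for all $a$, $q$ and $t\ge0$,
\begin{equation}\label{eq:class}
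\begin{gathered}
|\Pi_a(t+1)H_aq|^2\le4T\,q^\top\bar L_aq,\\
\frac1T\sum_{\tau=t+1}^{t+T}q^\top H_a^\top W_a(\tau)\Pi_a(\tau)H_aq\ge\frac\mu2\,q^\top\bar L_aq .
\end{gathered}
\end{equation}
These inequalities involve only bearings, so they leave translation and scale free. In (P3) one can take $W=I$, and \eqref{eq:class} then says exactly that the actual formation is BPE with constants $(T,\mu/2)$.

\begin{thm}[Nonlinear bearings]\label{thm:exact}
Let Assumptions \ref{ass:comm}--\ref{ass:res} hold. One admissible observer satisfies
\[
\E|\hat p_i-p_i|^2\lesssim\Gamma_i^0(t),\qquad\E|\hat v_i-v_i|^2\lesssim\Gamma_i^1(t)
\]
for all $p\in\mathcal P$, all $i$ and all times $t\ge1$. If $c=\infty$ and $t\ge\lambda_1^{-1/4}$, then
\[
\inf_{\hat p_i}\,\sup_{p\in\mathcal P}\,\E|\hat p_i(t)-p_i(t)|^2\asymp\tr[\LL^{-3/4}]_{ii}.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} For each cell, take
\begin{align*}
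m_a&=-D_a^+H_a^\top W_a\hat\Pi_aH_ap^0,\\
\hat Q_a&=D_a^+H_a^\top W_a\hat\Pi_aH_aD_a^+ .
\end{align*}
For a leader, take its measured position minus $p_i^0$, and the identity operator. Assumption \ref{ass:res} gives $H_aD_a^+D_a=H_a$. Since $\Pi_aH_ap=0$, we obtain $m_a=\hat Q_aD_az+\omega_a$ with
\[
\omega_a=-D_a^+H_a^\top W_a(\hat\Pi_a-\Pi_a)H_ap .
\]
Condition 1 of Lemma \ref{lem:first} holds. The bound on $\|Q\|$ and condition 4 follow from \eqref{eq:class}.

For condition 3, let $x\in X$ be a unit vector. Define edge vectors $\alpha_k$ and $\beta_k$ by stacking $W_aH_aD_a^+x_a$ and $H_aD_a^+\xi_a$, respectively. Then
\[
x^\top(\hat Q-Q)\xi=\sum_k\alpha_k^\top(\hat\pi_k-\pi_{g_k})\beta_k .
\]
Given $\xi$, these terms are independent and centered. Moreover $\sum_k|\alpha_k|^2\le T$, and Assumption \ref{ass:res} gives $\E|\beta_k|^2\le d\rho\nn\xi^2$. This proves condition 3. The same argument with $\bar p_k$ in place of $\beta_k$ gives $\E\omega=0$ and $\nn\omega\lesssim1$. Lemmas \ref{lem:first} and \ref{lem:second} now apply as in Theorem \ref{thm:law}.

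\emph{Lower bound.} Assumption \ref{ass:res} and the presence of a leader give $\lambda_1>0$. Let $e$ be the coordinate vector of vehicle $i$ that maximizes $Z=e^\top\LL^{-3/4}e$. Fix a $C^2$ function $\vartheta$ supported in $[-1,1]$ with $\vartheta(0)=1$. For a small constant $\delta$, set
\[
q(\tau)=\delta Z^{-1/2}\LL^{-3/4}\vartheta\big((\tau-t)\LL^{1/4}\big)e .
\]
Then $q(\tau)=0$ for $\tau\le0$, and $e^\top q(t)=\delta Z^{1/2}$. For an eigenvalue $\lambda$, the sequence $\vartheta((\tau-t)\lambda^{1/4})$ has $O(\lambda^{-1/4})$ nonzero terms and second differences $O(\lambda^{1/2})$. Hence
\begin{equation}\label{eq:energy}
\sum_\tau\big(|\Delta^2q(\tau)|^2+q(\tau)^\top\LL q(\tau)\big)\lesssim\delta^2 .
\end{equation}

By Assumption \ref{ass:res}, $|\bar q_k|\le r_m/2$ when $\delta$ is small. The bearings $g_k$ of $p^*+q$ then satisfy $|g_k-g_k^*|\lesssim|\pi_{g_k^*}\bar q_k|$. By \eqref{eq:single} and \eqref{eq:energy},
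\begin{equation}\label{eq:angles}
\sum_{\tau\ge1}\sum_k|g_k(\tau)-g_k^*(\tau)|^2\lesssim\delta^2 .
\end{equation}
Assumption \ref{ass:res} now gives $|(\Pi_a-\Pi_a^*)H_ax|^2\lesssim\delta^2x^\top\bar L_ax$ for all $x$. Thus both $p^*$ and $p^*+q$ belong to $\mathcal P$ for small $\delta$.

Squared Hellinger distance is subadditive over independent readings. By \eqref{eq:energy}, \eqref{eq:angles} and the Lipschitz bound on $\sqrt F$, it is $O(\delta^2)$ between the laws of the data under these two trajectories. Fix $\delta$ so that their total variation distance is at most $\frac12$. Le Cam's two-point argument \cite[Ch.~2]{tsybakov} shows that every estimator has mean-square error at least $\delta^2Z/16$ under one of them. Finally, $Z\ge\tr[\LL^{-3/4}]_{ii}/d$, and this trace has the order of $\Gamma_i^0(t)$ by the proof of Corollary \ref{cor:power}.
\end{proof}

\section{Optimal observer-based control}
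We return to the linearized model, with $u$ a command and $w$ a disturbance. Let $y^0$ denote the readings \eqref{eq:lin} with $z$ in place of $p-p^*$. These are the readings that the input $u=u^*$ would produce.

\begin{thm}[Optimal tracking]\label{thm:control}
Consider the linearized model under Assumptions \ref{ass:comm} and \ref{ass:profile}. At every time $t\ge1$, every admissible controller satisfies
\[
\E|p_i-p_i^*|^2\ge\frac{\Gamma_i^0(t)}{4T},\qquad\E|v_i-v_i^*|^2\ge\frac{\Gamma_i^1(t)}{4T}.
\]
Let $\hat z$ be the estimate of Theorem \ref{thm:law}, computed from $y^0$. The controller
\begin{equation}\label{eq:control}
u_i(t)=u_i^*(t)-\Delta^2\hat z_i(t+1)
\end{equation}
is admissible, attains both bounds up to constant factors, and satisfies $\E|u_i-u_i^*|^2\lesssim1$.
\end{thm}

\begin{proof}
Fix an admissible controller. Consider a reading held by $j$ at time $\tau$ and available to $i$ at time $t$. It differs from its counterpart in $y^0$ by a known function of inputs $u_{j'}(\tau')$, where $\tau'<\tau$ and $j'$ is $j$ or a neighbor of $j$. Since $c\ge1$, every reading available to $j'$ at time $\tau'$ is available to $i$ at time $t$. By induction on time, the parts of $y$ and $y^0$ available to a vehicle determine each other.

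Now $p_i-p_i^*=z_i-(p_i^*-p_i^0)$. The last bracket depends only on past inputs of vehicle $i$, so it is an admissible estimator of $z_i$ from $y^0$. The same holds for velocity. Theorem \ref{thm:law} gives the lower bounds.

The estimate $\hat z_i(t+1)$ can be computed at time $t$, so the same induction shows that \eqref{eq:control} is admissible. It yields $p-p^*=z-\hat z$ and
\[
u(t)-u^*(t)=\Delta^2(z-\hat z)(t+1)-w(t).
\]
Apply Lemma \ref{lem:second} with $j=0,1,2$, and note that $\sum_ss^{-2}\Phi_s\lesssim1$.
\end{proof}

\section{Excitation and communication thresholds}
In this section, vehicle $1$ is the only leader, the desired edge vectors are $T$-periodic, and the profile is (P1). Put $p^\circ=p^*(0)$, and define the \emph{total excitation}
\[
\mathcal E=p^{\circ\top}\bar L_Bp^\circ=\frac1T\sum_{t=1}^T\sum_k|\bar p_k^\circ|^2\sin^2\angle\big(g_k^*(t),g_k^\circ\big).
\]
Let $\bar\Gamma=\frac1n\sum_i\Gamma_i^0(\infty)$. By Theorems \ref{thm:law} and \ref{thm:control}, this is the order of the optimal long-run mean-square position error per vehicle in the linearized model. We first give a lower bound that does not depend on the graph.

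\begin{prop}\label{prop:budget}
If the points $p_i^\circ$ are at least $r_m$ apart, then
\[
\bar\Gamma\gtrsim\big(n^{2/d-1/3}/\mathcal E\big)^{3/4}.
\]
\end{prop}

\begin{proof}
Since $\LL_{i,s}\le\LL$,
\[
n\bar\Gamma\ge\sum_{s\ge1}\frac{s^2}{1+s^4\lambda_1}\gtrsim\lambda_1^{-3/4}.
\]
The dilation $q_i=p_i^\circ-p_1^\circ$ has $q^\top\LL q=\mathcal E$, and a packing argument gives $|q|^2\gtrsim n^{1+2/d}$. Hence $\lambda_1\lesssim\mathcal En^{-1-2/d}$.
\end{proof}

Formations that fill a region attain this bound, wherever the leader and the moving vehicles are placed, up to the other two terms in \eqref{eq:mesh} below.

\begin{assumption}\label{ass:mesh}
The dimension is $d\in\{2,3\}$. The points $p_i^\circ$ and the edges of $\mathcal G$ are those of a conforming triangulation of $\Omega=[0,N]^d$, with $N\ge1$. Every simplex has diameter at most $r_M$ and contains a ball of radius $r_m$.
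\end{assumption}

Then $n\asymp N^d$, the vertices are at least $r_m$ apart, and hop distance is comparable to Euclidean distance. We identify $q\in\R^{dn}$ with its piecewise affine interpolant, so that $|q|\asymp\|q\|_{L^2(\Omega)}$ and $|Hq|\asymp\|\nabla q\|_{L^2(\Omega)}$.

\begin{thm}[Thresholds]\label{thm:mesh}
For a periodic formation with one leader, under Assumptions \ref{ass:comm}, \ref{ass:profile} and \ref{ass:mesh},
\begin{equation}\label{eq:mesh}
\bar\Gamma\asymp
\begin{cases}
1+\big(n^{2/3}/\mathcal E\big)^{3/4}+c^{-3}\sqrt n,&d=2,\\[2pt]
1+\big(n^{1/3}/\mathcal E\big)^{3/4}+c^{-3}\log n,&d=3 .
\end{cases}
\end{equation}
The formation is BPE if and only if $\mathcal E>0$. If $c=\infty$ and $\mathcal E\ge1$, then Assumption \ref{ass:res} holds for the merged cell with $\rho\lesssim1$. In that case, \eqref{eq:mesh} also gives the average of the minimax errors in Theorem \ref{thm:exact}.
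\end{thm}

\begin{proof}
\emph{Lower bound.} The first term comes from $s=1$ in \eqref{eq:Gamma}, and the second from Proposition \ref{prop:budget}. For the third, we may assume that $N$ is large and $c$ is finite.

For a small constant $\delta$, at least half of the vehicles are more than $\delta N$ hops from the leader. Let $i$ be one of them, let $e$ be one of its coordinate vectors, and suppose $cs\le\delta N$. Let $x$ translate all vehicles within $cs+1$ hops of $i$ by one unit along that coordinate. Then $\LL_{i,s}x=0$, so
\[
\Phi_s\ge(e^\top x)^2/|x|^2\gtrsim(cs)^{-d}.
\]
Summing $s^2(cs)^{-d}$ over $s\le\delta N/c$ gives the third term, up to an additive constant absorbed by the first.

\emph{Upper bound for short times.} Suppose that $cs$ is less than the diameter of $\mathcal G$, which is $O(N)$. We claim that
\begin{equation}\label{eq:local}
\Phi_s\lesssim(cs)^{-d}+s^{-4}\log^2(2s)
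\end{equation}
for every coordinate vector $e$ of every vehicle $i$. This is trivial for bounded $cs$. Otherwise, choose a cube $S\subset\Omega$ that contains $p_i^\circ$ and has side $M\ge1$, with $M\asymp\min(cs,s^2)$. Take it small enough that all simplices meeting $S$ lie within $cs$ hops of $i$.

Apply Lemma \ref{lem:korn} of the Appendix to write $q=x+q'$, with $x$ affine. By \eqref{eq:single} at time $T$, the energy in that lemma satisfies $J_S(q)\le Tq^\top\LL_{i,s}q$. An affine function satisfies $|x(p_i^\circ)|^2\lesssim M^{-d}\|x\|_{L^2(S)}^2$. Since $d\ge2$, the lemma gives
\[
|q_i|^2\lesssim M^{-d}|q|^2+\log^2(2M)\,q^\top\LL_{i,s}q .
\]
This proves \eqref{eq:local}, because
\[
\Phi_s=\sup_{q\ne0}\frac{(e^\top q)^2}{|q|^2+s^4q^\top\LL_{i,s}q}.
\]
Multiply \eqref{eq:local} by $s^2$ and sum over $s\lesssim N/c$. The result is bounded by the first and third terms of \eqref{eq:mesh}.

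\emph{Upper bound for long times.} For the remaining $s$ we have $\LL_{i,s}=\LL$, so they contribute $\lesssim\frac1n\tr\LL^{-3/4}$. We may assume $\mathcal E>0$. Lemma \ref{lem:korn} with $S=\Omega$ gives $q_i=\alpha p_i^\circ+b+q_i'$, where $\alpha$ is linear in $q$ and $|Hq'|^2\lesssim q^\top\bar L_Bq$. Since $\bar L_B\le L$, the triangle inequality for the seminorm of $\bar L_B$ then gives
\begin{equation}\label{eq:split}
|Hq'|^2+\alpha^2\mathcal E\lesssim q^\top\bar L_Bq .
\end{equation}

On the hyperplane $\alpha=0$, it follows that $q^\top\LL q\gtrsim\|\nabla q\|^2_{L^2(\Omega)}$. By the min-max principle, the $(j+1)$st eigenvalue of $\LL$ is at least a constant times the $j$th Neumann eigenvalue of $\Omega$ for $\R^d$-valued functions. For $j>d$, the latter is $\gtrsim j^{2/d}N^{-2}$. Thus all but the $d+1$ smallest eigenvalues contribute to $\tr\LL^{-3/4}$ at most a constant times
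\[
N^{3/2}\sum_{j\le dn}j^{-3/(2d)}\lesssim n .
\]

For the smallest eigenvalues, write
\[
q_i=q_1+\alpha(p_i^\circ-p_1^\circ)+q_i'-q_1' .
\]
Inequality \eqref{eq:split} and the pointwise bound in Lemma \ref{lem:korn} give
\[
\lambda_1^{-1}\lesssim nN^2/\mathcal E+n\log^2(2N).
\]
Therefore $\frac1n\tr\LL^{-3/4}\lesssim1+(n^{2/d-1/3}/\mathcal E)^{3/4}$. This completes the proof of \eqref{eq:mesh}.

\emph{Remaining claims.} If $\mathcal E=0$, then $p^\circ$ violates the BPE inequality. If $\mathcal E>0$, then \eqref{eq:split} gives
\[
L\lesssim(1+n/\mathcal E)\bar L_B,\qquad|\bar q_k|^2\lesssim(1+1/\mathcal E)\,q^\top\bar L_Bq .
\]
These are the BPE inequality and Assumption \ref{ass:res}.
\end{proof}

\begin{remark}
Let $k$ pairwise nonadjacent vehicles leave their places by a distance $A\le r_m/2$ during part of each period, while the others hold theirs. Then $\mathcal E\asymp kA^2$. A single moving vehicle makes the formation BPE, but at fixed amplitude the centralized error has order $n^{1/2}$ in the plane and $n^{1/4}$ in space. By \eqref{eq:mesh}, the error is bounded exactly when
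\begin{align*}
kA^2&\gtrsim n^{2/3}\ \text{ and }\ c\gtrsim n^{1/6}&&(d=2),\\
kA^2&\gtrsim n^{1/3}\ \text{ and }\ c\gtrsim(\log n)^{1/3}&&(d=3).
\end{align*}
If a fixed fraction of the vehicles moves, the amplitude may shrink like $n^{-1/6}$ in the plane and $n^{-1/3}$ in space.
\end{remark}

\begin{remark}
Consider the continuous-time second level of the decentralized observer in \cite{source}, fed with exact relative positions and with white acceleration noise. Its position error obeys $\ddot\delta+\kappa_{o_1}\LL\dot\delta+\kappa_{o_2}\LL\delta=w$. As in \cite{bamieh}, the stationary covariance is $\LL^{-2}/(2\kappa_{o_1}\kappa_{o_2})$. With one leader, $\lambda_1\le1/n$. For fixed gains, the error per vehicle therefore grows at least linearly in $n$, whatever the excitation. That observer needs only a bounded number of states per vehicle, a restriction not imposed in \eqref{eq:mesh}.
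\end{remark}

\section{Conclusion}
For formations with an excitation profile, the sum \eqref{eq:Gamma} gives the order of the optimal localization and tracking errors from linearized bearings. Under Assumption \ref{ass:res}, the localization bounds are also attained from nonlinear bearings on the class $\mathcal P$, and the centralized position bound has the minimax order. For periodic triangulated formations with one leader, the sum yields sharp thresholds for excitation and communication speed. The paper does not prove a closed-loop bound for nonlinear bearings, or a nonlinear lower bound for finite $c$. These questions, and the effect of bounded memory and message size, are left open.

\appendix
The following lemma is a Korn-type inequality for bearings. We use the inequality of Ne\v{c}as \cite[Ch.~I, \S2]{girault}. It states that a function $\varphi\in L^2(S)$ with mean $\alpha$ on a cube $S$ satisfies
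\[
\|\varphi-\alpha\|_{L^2(S)}\lesssim\sup_{0\ne\xi\in H_0^1(S)^d}\frac{\int_S\varphi\operatorname{div}\xi}{\|\nabla\xi\|_{L^2(S)}} .
\]
By scaling, the constant depends only on $d$.

\begin{lem}\label{lem:korn}
Let Assumption \ref{ass:mesh} hold, and let $S\subset\Omega$ be a cube of side $M\ge1$. Let $J_S(q)$ be the sum of $|\pi_{g_k^\circ}\bar q_k|^2$ over the edges of the simplices that meet $S$. There are $\alpha\in\R$ and $b\in\R^d$, linear in $q$, such that $q_i'=q_i-\alpha p_i^\circ-b$ satisfies
\begin{gather*}
\|\nabla q'\|_{L^2(S)}^2+M^{-2}\|q'\|_{L^2(S)}^2\lesssim J_S(q),\\
|q_i'|^2\lesssim\log^2(2M)\,J_S(q)\qquad\text{if }p_i^\circ\in S .
\end{gather*}
\end{lem}

\begin{proof}
Write $\nabla q=Z+\varphi I$, with $Z$ trace-free. On a simplex, $\nabla q$ is constant and $\bar q_k=(\nabla q)\bar p_k^\circ$. The vectors $\pi_{g_k^\circ}\bar q_k$ all vanish exactly when every edge of the simplex is an eigenvector of $\nabla q$, that is, when $Z=0$. The allowed simplex shapes form a compact set, so $\|Z\|^2_{L^2(S)}\lesssim J_S(q)$.

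Let $(\nabla q)_{jl}$ be the $l$th partial derivative of the $j$th component of $q$. For $j\ne l$, equality of mixed derivatives gives, as distributions,
\[
\partial_l\varphi=\partial_jZ_{jl}-\partial_lZ_{jj}.
\]
Let $\alpha$ be the mean of $\varphi$ on $S$. The inequality of Ne\v{c}as gives $\|\varphi-\alpha\|_{L^2(S)}\lesssim\|Z\|_{L^2(S)}$. Choose $b$ so that $q'$ has zero mean on $S$. Poincar\'e's inequality completes the proof of the first bound.

For the second bound, take $O(\log(2M))$ nested cubes $S_0\subset\dots\subset S$ that contain $p_i^\circ$. Choose $S_0$ of side one, and consecutive sides in ratio at most two. By Poincar\'e's inequality and $d\ge2$, the means of $q'$ on consecutive cubes differ by $\lesssim\|\nabla q'\|_{L^2(S)}$. Hence
\[
\|q'\|_{L^2(S_0)}\lesssim\log(2M)\,\|\nabla q'\|_{L^2(S)}.
\]
The boundedly many simplices at vertex $i$ cover all points of $\Omega$ within distance $r_m$ of $p_i^\circ$. One of them therefore meets $S_0$ in a convex set of volume $\gtrsim1$. Since $q'$ is affine on that simplex, $|q_i'|\lesssim\|q'\|_{L^2(S_0)}$.
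\end{proof}

\end{document}
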